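# A Staircase in the Query Complexity of Laplace GLIME with Lipschitz Encoder Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

GLIME accelerates LIME by absorbing the weighting function into the sampling distribution. We determine the cost of this step when the sampler is a product of $d$ Laplace distributions and the weights come from a black-box Lipschitz encoder, as in ALIME. Let $L$ be the Lipschitz constant times the scale of the sampler. Fix $L$ with $m<L^2<m+1$ for an integer $m\ge1$, and fix a sufficiently small error. In the worst case, sampling the weighted distribution takes $\Theta(d^{3m/2})$ non-adaptive queries and $\Theta((d^{3/2}/\log d)^m)$ adaptive queries. Using only Laplace samples takes $\exp(\Theta(\sqrt d))$ queries. For every $k\le d$, computing the explanation on $k$ prescribed features non-adaptively takes $\Theta(kd^{3m/2})$ queries. The upper bounds rest on a dimension-free inequality for Lipschitz tilts of the Laplace measure that holds beyond the classical threshold $L=1$.

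## 1 Introduction

Can the weights of a local explanation always be traded for a better sampler? How many queries does the trade cost?

Tan, Tian and Li [1] traced the instability of LIME [2] to small sample weights. Their framework, GLIME, replaces a sampler $\mathcal P$ and a weight $\pi$ by the single distribution proportional to $\pi\mathcal P$. Their polynomial convergence bounds count draws from this distribution. For LIME's own kernel it is a product distribution, so the draws are free.

GLIME also covers ALIME [3], whose weights are distances between the outputs of an encoder. Tan et al. note that these weights can be very small too. They also report that, among their continuous samplers, the Laplace sampler usually has the best local fidelity. We study the two choices together, a combination that their framework allows but their experiments do not test. The weighted distribution must now be discovered by querying the encoder.

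With a Gaussian sampler, the cost of doing so is independent of the dimension [4]. With a Laplace sampler it is polynomial in the dimension, and the degree jumps whenever $L^2$ passes an integer. The worst-case costs of one sample, for fixed $L$ and small fixed error, are as follows.

| | Laplace samples only | Non-adaptive | Adaptive |
|---|---|---|---|
| $L<1$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $m<L^2<m+1$, $m\ge1$ | $\exp(\Theta(\sqrt d))$ | $\Theta(d^{3m/2})$ | $\Theta((d^{3/2}/\log d)^m)$ |

The first row follows from classical concentration [5, 6]. Our contributions concern the second.

- We show that if $L^2<m+1$, at most $m$ coordinates of a weighted sample account for its log-likelihood ratio, up to a dimension-free excess.
- We construct one-round and two-round estimators that attain the two polynomial rates.
- We construct encoders that give matching lower bounds. Hence no algorithm for this class has a polynomial query bound whose degree is independent of $L$.
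- In the same regime, we determine the non-adaptive cost of the explanation itself. For all $d$ features it is $\Theta(d^{1+3m/2})$.

## 2 Preliminary

### 2.1 Notations

Let $p(t)=e^{-|t|}/2$ and $\mathcal P=p^{\otimes d}$. We write $\|z\|$ for the Euclidean norm, $z_S$ for the coordinates in $S$, and $\|z\|_{(m)}$ for the sum of the $m$ largest $|z_i|$. For a measure $\nu$, let $\nu(\varphi)=\int\varphi\,d\nu$. The constants $c,C>0$, and those in asymptotic notation, may depend on $L$, $m$ and the error $\epsilon$. They never depend on $d$ or $k$.

### 2.2 GLIME with encoder weights

Let $x$ be the explained input and let $x+\sigma z$, with $z\sim\mathcal P$, be its perturbation. An encoder $\mathcal{AE}$ that is $K$-Lipschitz from Euclidean space to a normed space gives the weight
$$
\pi(z)=e^{V(z)},\qquad V(z)=-\|\mathcal{AE}(x+\sigma z)-\mathcal{AE}(x)\|.
$$
With $L=K\sigma$, the function $V$ belongs to
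$$
\mathcal V_L=\{V:\ V\text{ is }L\text{-Lipschitz},\ V\le V(0)=0\}.
$$
Conversely, every $V\in\mathcal V_L$ comes from the scalar encoder $-V$. The weighted distribution is
$$
d\mu=Z^{-1}e^V d\mathcal P,\qquad Z=\mathcal P(e^V)\ge e^{-L\sqrt{2d}}. \tag{1}
$$
The bound follows from Jensen's inequality and $\mathbb E_{\mathcal P}\|z\|\le\sqrt{2d}$.

Write $f(z)\in[0,1]$ for the model's output at $x+\sigma z$. The explanation on a set $F$ of $k$ features is
$$
w_F=\arg\min_{v\in\mathbb R^F}\ \mathbb E_\mu\,(f(z)-\langle v,z_F\rangle)^2 .
$$
For $F=\{1,\dots,d\}$ this is the large-sample limit of GLIME, in which the usual ridge penalty vanishes.

### 2.3 Queries and tasks

A query at $z$ returns the outputs of the encoder and the model. An *adaptive* algorithm may choose each query using earlier answers. A *non-adaptive* algorithm chooses all queries in advance, possibly at random. This includes every method that draws from a fixed distribution and reweights. A *passive* algorithm queries independent draws from $\mathcal P$.

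The *sampling task* is to output a point whose law is within total variation distance $\epsilon$ of $\mu$. The *explanation task* is to output $\hat w$ with $\|\hat w-w_F\|\le\epsilon$ with probability at least $2/3$. The complexity of a task is the least query budget that suffices for all $V\in\mathcal V_L$ and all measurable $f$.

## 3 A Lipschitz weight acts through few coordinates

Call $\mu=\rho\mathcal P$ an *$L$-tilt* if it is a probability measure, $\log\rho$ is $L$-Lipschitz, and $\rho$ grows at most polynomially. Write the conditional density of $z_i$ given $z_1,\dots,z_{i-1}$ as $e^{\ell_i(z)}p(z_i)$, so that
$$
\log\rho=\ell_1+\dots+\ell_d .
$$
Let $J(z)$ be the indices of the $m$ largest $\ell_i(z)$, with ties broken by index.

**Theorem 3.1.** *Let $0\le m<d$ be an integer and let $L^2<m+1$. There is a constant $C(L,m)$ such that every $L$-tilt satisfies*
$$
\mathbb E_\mu\Big(\sum_{i\notin J(z)}\ell_i(z)\Big)_+\le C(L,m).
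$$

The threshold has a simple source. Moving $m+1$ large coordinates one unit toward zero raises the Laplace log-density by $m+1$. It lowers $\log\rho$ by at most $L\sqrt{m+1}$, which is smaller. The difficulty is that an ordinary Laplace sample already has many large coordinates. The proof in Appendix B.1 therefore selects coordinates by $\ell_i$, which is large for only boundedly many indices in expectation.

**Corollary 3.2.** *Under the same assumptions, there are $\eta,C>0$ depending only on $L$ and $m$ such that*
$$
\mathrm{KL}(\mu\|\mathcal P)\le\mathbb E_\mu\|z\|_{(m)}+C,
\qquad
\int\rho^{1+\eta}e^{-\eta\|z\|_{(m)}}\,d\mathcal P\le C .
$$

## 4 The query complexity is a staircase

### 4.1 Each step multiplies the cost by about $d^{3/2}$

**Theorem 4.1.** *Fix $L$ with $m<L^2<m+1$ for an integer $m\ge1$. There is $\epsilon_0(L)>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0]$ and as $d\to\infty$, the sampling task has complexity*

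1. *$\Theta(d^{3m/2})$ for non-adaptive algorithms;*
2. *$\Theta((d^{3/2}/\log d)^m)$ for adaptive algorithms, attained in two rounds;*
3. *$\exp(\Theta(\sqrt d))$ for passive algorithms.*

Each exceptional coordinate has $d$ possible positions and a range of order $\sqrt d$. The optimal non-adaptive sampler accordingly replaces $m$ random coordinates of a Laplace sample by uniform variables on that range. An adaptive algorithm can first search the range with spacing of order $\log d$ and then refine.

### 4.2 Explanations inherit the staircase

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, uniformly over feature sets of size $1\le k\le d$, the explanation task has complexity*

1. *$\Theta(kd^{3m/2})$ for non-adaptive algorithms;*
2. *between $c(d^{3/2}/\log d)^m$ and $Ck(d^{3/2}/\log d)^m$ for adaptive algorithms;*
3. *at least $\exp(c\sqrt d)$ for passive algorithms.*

*The lower bounds in parts 2 and 3 hold even for a known model that uses one feature, when only the sign of that feature's coefficient is requested.*

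The polynomial upper bounds hold for every fixed $L>0$ and $\epsilon>0$, with $m=\lfloor L^2\rfloor$. Appendix A defines the estimators, Appendices B.3 and B.4 analyze them, and Appendix B.5 proves the lower bounds.

## 5 Related work

**Local explanations.** Garreau and von Luxburg [7] and Tan et al. [1] prove convergence for explicitly given samplers and weights. Karakaya and Ercetin [8] give information-theoretic limits for recovering explanations from masked queries. Our bounds measure the cost of an unknown weight, and they do not contradict the theorems of [1].

**Lipschitz tilts.** For a Gaussian base, [4] gives dimension-free exact sampling and determines its dependence on $L$. Brigati and Pedrotti [9] construct dimension-free transport maps for Lipschitz tilts of strongly log-concave measures. The Laplace measure is outside both settings.

The closest results to Section 3 are those of Aida and Stroock [5] and Bobkov and Ledoux [6]. For the Laplace measure they require the gradient, or each partial derivative, to stay below one. Talagrand's two-level concentration [10] controls the tails of every Lipschitz function under $\mathcal P$, whereas Theorem 3.1 describes the tilted measure. We know of no earlier polynomial query bound, upper or lower, for $\mathcal V_L$ with $L>1$.

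**Techniques.** Our truncation of importance weights follows Chatterjee and Diaconis [11]. Mixture proposals that plant a few large coordinates are familiar in heavy-tailed rare-event simulation [12]. Summing conditional Hellinger distances is a classical way to compare measures [13]. The regression step uses uniform median-of-means estimation [14, 15].

## 6 Conclusion

For a Laplace sampler with Lipschitz encoder weights and $L>1$, changing the sampling distribution reduces the worst-case cost from $\exp(\Theta(\sqrt d))$ to a polynomial. For non-integer $L^2$, the best degree is $\frac32\lfloor L^2\rfloor$.

Two cases are not settled here. At integer $L^2$, our bounds only place the complexity between the adjacent steps. For adaptive explanation with growing $k$, they leave a factor of $k$.

## References

[1] Z. Tan, Y. Tian, J. Li. GLIME: General, stable and local LIME explanation. NeurIPS, 2023.

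[2] M. T. Ribeiro, S. Singh, C. Guestrin. "Why should I trust you?": Explaining the predictions of any classifier. KDD, 2016.

[3] S. M. Shankaranarayana, D. Runje. ALIME: Autoencoder based approach for local interpretability. arXiv:1909.02437.

[4] The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

[5] S. Aida, D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. Math. Res. Lett., 1994.

[6] S. Bobkov, M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. Probab. Theory Related Fields, 1997.

[7] D. Garreau, U. von Luxburg. Explaining the explainer: A first theoretical analysis of LIME. AISTATS, 2020.

[8] E. Karakaya, O. Ercetin. The query channel: Information-theoretic limits of masking-based explanations. arXiv:2604.16689.

[9] G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.

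[10] M. Talagrand. A new isoperimetric inequality and the concentration of measure phenomenon. Lecture Notes in Math. 1469, 1991.

[11] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[12] B. Chen, J. Blanchet, C.-H. Rhee, B. Zwart. Efficient rare-event simulation for multiple jump events in regularly varying random walks and compound Poisson processes. Math. Oper. Res., 2019.

[13] J. Jacod, A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2003.

[14] G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. Ann. Statist., 2019.

[15] J. Depersin. Robust subgaussian estimation with VC-dimension. arXiv preprint, 2020.

[16] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

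## A Details of the estimators

Let $m=\lfloor L^2\rfloor$ and
$$
\Delta=\frac{\log d}{10(m+1)(L+1)}.
$$
Let $B$ and $R$ be $\log^2d$ and $C_0\sqrt d$, each rounded up to a multiple of $\Delta$. The constant $C_0(L)$ is chosen in Appendix B.3. Each estimator returns a finitely supported nonnegative measure $\hat I$ that approximates $e^V\mathcal P$. Atoms outside the ball $\|z\|\le R$ are discarded at the end.

### A.1 One round

Define $Q$ as follows. Choose a uniformly random set $S$ of $m$ coordinates. Draw these coordinates uniformly from $[-R,R]$ and the others from $p$, independently. Then
$$
q(z):=\frac{dQ}{d\mathcal P}(z)=\binom dm^{-1}\sum_{|S|=m}\ \prod_{i\in S}\frac{e^{|z_i|}\mathbf 1\{|z_i|\le R\}}{R}.
$$
Draw $n$ independent points from $Q$ and give each point $z$ the mass $e^{V(z)}/(nq(z))$. For $m=0$ we have $Q=\mathcal P$, so the estimator is passive.

### A.2 Two rounds

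Let $m\ge1$. Let $\Omega_<$ be the set where fewer than $m$ coordinates exceed $B$ in absolute value. For $|S|=m$, let $\Omega_S$ be the set where exactly the coordinates in $S$ do so. The estimator is the sum of two parts.

**Part one.** Modify $Q$ by drawing one uniformly chosen member of $S$ uniformly from $[-B,B]$. Call the resulting density $q'$. Draw $n$ points and give each the mass $\mathbf 1_{\Omega_<}e^V/(nq')$.

**Part two.** Draw $n$ pairs $(S_j,z^j)$ as in the definition of $Q$, and evaluate $\omega_j=\omega(S_j,z^j)$, where
$$
\omega(S,z)=\binom dm R^m\exp\Big(V(z)-\sum_{i\in S}|z_i|\Big)\mathbf 1_{\Omega_S}(z).
$$
Let $\bar\omega$ be the average of the $\omega_j$. The *cell* of $(S,z)$ is obtained by fixing $z_{S^c}$ and letting $z_S$ range over its cube in the grid $\Delta\mathbb Z^S$.

In the second round, for each $j$ with $\omega_j>0$, draw $n_j=\lceil\omega_j/\bar\omega\rceil$ independent uniform points from the cell of $(S_j,z^j)$. Give each new point $z$ the mass $\omega(S_j,z)/(nn_j)$. Since $\sum_jn_j\le2n$, the two parts use at most $4n$ queries.

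## B Proofs

We use two standard facts about the Laplace measure [6]:
$$
\mathrm{Var}_p(h)\le4\int(h')^2p,
\qquad
\mathbb E_{\mathcal P}\,e^{(G-\mathbb E_{\mathcal P}G)/2}\le3\quad\text{for 1-Lipschitz }G. \tag{2}
$$
For an $L$-tilt $\mu=\rho\mathcal P$ and a Lipschitz function $X$, integration by parts gives
$$
\mathbb E_\mu\big[X\,(\operatorname{sign}z_i-\partial_i\log\rho)\big]=\mathbb E_\mu\,\partial_iX. \tag{3}
$$
The boundary terms vanish because $\rho$ grows at most polynomially.

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *Let $\mu$ be an $L$-tilt and put $\xi_i=1-e^{-\ell_i/2}$.*

1. *Each $\ell_i$ is $2L$-Lipschitz, and $\ell_i(z)\le|z_i|+\log(1+L)$.*
2. *For every $S$ and every $z_{S^c}$, $\int\prod_{i\in S}e^{\ell_i(z)}p(z_i)\,dz_S=1$.*
3. *$\mathbb E_\mu\sum_i\xi_i^2\le2L^2$ and $\mathbb E_\mu|\sum_i\xi_i|\le L^2+\sqrt2L$.*
4. *$\mathbb E_\mu\langle v,z\rangle^2\ge(1+4L)^{-2}\|v\|^2$ for all $v$.*

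*Proof.* (1) Let $V_i=\log\mathbb E_{\mathcal P}[\rho\mid z_{\le i}]$. Each $V_i$ is $L$-Lipschitz and $\ell_i=V_i-V_{i-1}$. So $\ell_i$ is $2L$-Lipschitz, and it is $L$-Lipschitz in $z_i$. Since the conditional density integrates to one,
$$
1\ge e^{\ell_i(z)-|z_i|}\int\tfrac12e^{-(1+L)|t|}dt=\frac{e^{\ell_i(z)-|z_i|}}{1+L}.
$$

(2) Integrate the coordinates in decreasing order of index. The function $\ell_i$ depends only on $z_{\le i}$, so each step removes one factor.

(3) Put $h_i=1-\int e^{\ell_i/2}p(z_i)\,dz_i\in[0,1]$. Direct integration gives
$$
\mathbb E_\mu[\xi_i\mid z_{<i}]=h_i,\qquad\mathbb E_\mu[\xi_i^2\mid z_{<i}]=2h_i .
$$
The Poincaré inequality in (2), applied to $e^{\ell_i/2}$, gives
$$
h_i\le1-(1-h_i)^2\le\mathbb E_\mu[(\partial_i\ell_i)^2\mid z_{<i}].
$$
Almost everywhere, $\partial_i\ell_i=\mathbb E_\mu[\partial_i\log\rho\mid z_{\le i}]$. Hence
$$
\mathbb E_\mu\sum_ih_i\le\mathbb E_\mu\|\nabla\log\rho\|^2\le L^2.
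$$
This proves the first bound. The martingale $\sum_i(\xi_i-h_i)$ has second moment at most $2L^2$, which proves the second.

(4) Let $\|v\|=1$. By Cauchy–Schwarz,
$$
|\mathbb E_\mu[\operatorname{sign}z_i\mid z_{<i}]|\le\int|e^{\ell_i}-1|\,p\le\sqrt{8h_i}.
$$
So $\langle v,\operatorname{sign}z\rangle$ is a martingale of $L^2(\mu)$-norm at most $1$ plus a drift of norm at most $\sqrt8L$. By (3),
$$
1=\mathbb E_\mu\big[\langle v,z\rangle\langle v,\operatorname{sign}z-\nabla\log\rho\rangle\big]\le(1+4L)\big(\mathbb E_\mu\langle v,z\rangle^2\big)^{1/2}.\qquad\square
$$

*Proof of Theorem 3.1.* Put $r_0=2+\log(1+L)$ and $N=\#\{i:\ell_i\ge r_0\}$. If $\ell_i\ge r_0$ then $\xi_i>1/2$. Lemma B.1(3) therefore gives $\mathbb E_\mu N\le8L^2$.

**Large increments.** Let $a_i=(\ell_i-r_0)_+$, let $a_*$ be the $(m+1)$-th largest $a_i$, and set $b_i=\min(a_i,a_*)$. These functions are $2L$-Lipschitz. By Lemma B.1(1), $b_i$ vanishes when $|z_i|\le2$. So $X_i=b_i\operatorname{sign}z_i$ is also $2L$-Lipschitz, and it vanishes on the open set $\{\ell_i<r_0\}$. Applying (3) to each $X_i$ and summing,
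$$
\mathbb E_\mu\|b\|_1\le L\,\mathbb E_\mu\|b\|+2L\,\mathbb E_\mu N .
$$
At least $m+1$ entries of $b$ equal its maximum $a_*$. Thus $\|b\|^2\le a_*\|b\|_1\le\|b\|_1^2/(m+1)$, and
$$
\mathbb E_\mu\|b\|_1\le\frac{16L^3}{1-L/\sqrt{m+1}}. \tag{4}
$$

**Small increments.** If $\xi_i\le1/2$, then $\ell_i=-2\log(1-\xi_i)\le2\xi_i+2\xi_i^2$. Otherwise $r_0\le4r_0\xi_i^2$. In both cases,
$$
\min(\ell_i,r_0)\le2\xi_i+4r_0\xi_i^2 .
$$

**Combining the bounds.** For $i\notin J$ we have $\ell_i=\min(\ell_i,r_0)+b_i$. For $i\in J$ we use $2|\xi_i|\le1+\xi_i^2$. It follows that
$$
\sum_{i\notin J}\ell_i\le2\Big|\sum_{i=1}^d\xi_i\Big|+m+4r_0\sum_{i=1}^d\xi_i^2+\|b\|_1 .
$$
The right side is nonnegative. Lemma B.1(3) and (4) bound its expectation. $\square$

### B.2 Proof of Corollary 3.2

The entropy bound follows from Theorem 3.1 and Lemma B.1(1).

Let $G=\log\rho-\|z\|_{(m)}$, which is $(L+\sqrt m)$-Lipschitz. Choose $\eta>0$ with $L':=L+\eta(L+\sqrt m)<\sqrt{m+1}$. The probability measure $\nu\propto e^{\eta G}\mu$ is an $L'$-tilt. The entropy bound for $\nu$ gives
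$$
\mathbb E_\nu G=\mathrm{KL}(\nu\|\mathcal P)-\mathrm{KL}(\nu\|\mu)-\mathbb E_\nu\|z\|_{(m)}\le C.
$$
Hence $\log\mathbb E_\mu e^{\eta G}=\eta\,\mathbb E_\nu G-\mathrm{KL}(\nu\|\mu)\le\eta C$. $\square$

### B.3 Accuracy of the estimators

Fix $L$, let $m=\lfloor L^2\rfloor$, and choose $\gamma\in(0,1]$ with $L+\gamma<\sqrt{m+1}$.

**Proposition B.2.** *Fix $\epsilon>0$. Run the one-round estimator with $n\ge Cd^{3m/2}$ or, if $m\ge1$, the two-round estimator with $n\ge C(d^{3/2}/\log d)^m$. For all large $d$, every $V\in\mathcal V_L$, every $\psi(z)=1+\langle v,z\rangle^2$ with $\|v\|\le\gamma$, and every $\varphi$ with $|\varphi|\le\psi$,*
$$
\mathbb E\,|\hat I(\varphi)-\mathcal P(\varphi e^V)|\le\epsilon Z_\psi,\qquad Z_\psi:=\mathcal P(\psi e^V).
$$

*Proof.* It suffices to obtain error $O(\epsilon)Z_\psi$ with an absolute implied constant. We divide all estimates by $Z_\psi$.

We use the following truncation bound. Suppose $Y=Y'+Y''$ with $|Y'|\le M$, $\mathbb E|Y'|\le1$ and $\mathbb E|Y''|\le\epsilon$. Then $\mathrm{Var}\,Y'\le M$, so independent copies of $Y$ satisfy
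$$
\mathbb E\Big|\frac1n\sum_jY_j-\mathbb EY\Big|\le\sqrt{M/n}+2\epsilon. \tag{5}
$$

**A set of high probability.** Let $\rho=\psi e^V/Z_\psi$ and $\nu=\rho\mathcal P$. Since $\log\psi$ is $\gamma$-Lipschitz, $\nu$ is an $(L+\gamma)$-tilt. Define $\ell_i$ and $J$ from $\nu$. Let $A$ be the set where
$$
\|z\|\le R,\qquad\sum_{i\notin J}\ell_i\le t,\qquad\max_{i\notin J}|z_i|\le B .
$$
By (1) and (2), for large $C_0$,
$$
\nu(\|z\|>R)\le Ce^{L\sqrt{2d}-R/4}\,\mathbb E_{\mathcal P}e^{\|z\|/2}\le e^{-\sqrt d}.
$$
By Theorem 3.1, the second condition fails with probability at most $C/t$. The probability that the second holds and the third fails is at most $e^td^{m+1}e^{-B}$. To see this, sum over the possible values $S$ of $J$ and integrate out $z_S$ by Lemma B.1(2). Taking $t$ to be a large constant gives $\nu(A^c)\le\epsilon$ for large $d$.

On $A$, Lemma B.1(1) gives
$$
\rho(z)\le e^t\prod_{i\in J}e^{\ell_i(z)}\le C\prod_{i\in J}e^{|z_i|}. \tag{6}
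$$

**One round.** Each normalized summand is at most $\rho/q$ in absolute value. By (6), $\rho/q\le C(dR)^m$ on $A$. Split the summand according to $A$ and apply (5) with $M=C(dR)^m$. Discarding the points outside the ball adds bias at most $\epsilon$.

**Two rounds, part one.** The set $A$ is covered by $\Omega_<$ and the sets $\Omega_S$, so the omitted region contributes at most $\epsilon$. The density $q'$ is positive on $\Omega_<\cap\{\|z\|\le R\}$. On $A\cap\Omega_<$, some coordinate in $J$ has absolute value at most $B$. There (6) gives
$$
\rho/q'\le Cd^mR^{m-1}B=o(n),
$$
and (5) applies.

**Two rounds, part two.** Put $\varphi_R=\varphi\mathbf 1\{\|z\|\le R\}$. Write $\langle\cdot\rangle_j$ for the average over the cell of $(S_j,z^j)$, and let $Y_j=\langle\omega\varphi_R\rangle_j/Z_\psi$. Given $S_j$ and its cell, $z^j$ is uniform in that cell. Hence
$$
\mathbb EY_j=Z_\psi^{-1}\sum_S\int_{\Omega_S}\varphi_Re^Vd\mathcal P.
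$$
Split $Y_j$ by inserting $\mathbf 1_A$ and $\mathbf 1_{A^c}$ inside the average. On $A\cap\Omega_S$ we have $J=S$. The first inequality in (6) and Lemma B.1(2) give, with $S=S_j$,
$$
|Y_j'|\le\binom dm\Big(\frac{2R}{\Delta}\Big)^m\int\rho\,\mathbf 1_{A\cap\Omega_S}\prod_{i\in S}p(z_i)\,dz_S\le e^t\binom dm\Big(\frac{2R}{\Delta}\Big)^m .
$$
This is $O((d^{3/2}/\log d)^m)$. By (5), the average of the $Y_j$ has error $O(\epsilon)$.

Given the first round, the second-round estimate has mean $n^{-1}\sum_jY_j$. Since $B$ is a multiple of $\Delta$, the indicator of $\Omega_{S_j}$ is almost everywhere constant on the cell. By the choice of $\Delta$, we have $\omega\le d^{1/10}\omega_j$ almost everywhere on it. Also $\varphi_R^2\le(1+R^2)\psi$. The conditional variance is therefore at most
$$
\sum_{j:\,\omega_j>0}\frac{\langle\omega^2\varphi_R^2\rangle_j}{Z_\psi^2n^2n_j}
\le\frac{d^{1/10}(1+R^2)}{n}\cdot\frac{\bar\omega}{Z_\psi}\cdot\frac{\sum_j\langle\omega\psi\rangle_j}{nZ_\psi}.
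$$
Each of the last two factors has expectation at most one. By Cauchy–Schwarz, the additional expected error is at most $(d^{1/10}(1+R^2)/n)^{1/2}$. This tends to zero because $n\ge d^{3/2}/\log d$. $\square$

### B.4 Upper bounds in Theorems 4.1 and 4.2

**Sampling.** Output a draw from $\hat\mu=\hat I/\hat I(1)$, with $\hat\mu=\mathcal P$ if $\hat I=0$. For $0\le\varphi\le1$,
$$
|\hat\mu(\varphi)-\hat I(\varphi)/Z|\le|1-\hat I(1)/Z|.
$$
Proposition B.2 with $\psi=1$ bounds the total variation error by $2\epsilon$. For passive algorithms, accept a draw from $\mathcal P$ with probability $e^V$. By (1), $\lceil e^{L\sqrt{2d}}\log(1/\epsilon)\rceil$ trials suffice.

**Explanation.** Put $\kappa=1+4L$, $\varphi_v=(f-\langle v,z_F\rangle)^2$ and $\mathcal L(v)=\mu(\varphi_v)$. The function $\langle w_F,z_F\rangle$ is an orthogonal projection of $f$. Together with Lemma B.1(4), this gives
$$
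\mathcal L(w_F)\le1,\qquad\|w_F\|\le\kappa,\qquad\|v-w_F\|^2\le\kappa^2(\mathcal L(v)-\mathcal L(w_F)). \tag{7}
$$
For $\|v\|\le\kappa$, take $\psi=1+\langle\gamma v/\kappa,z_F\rangle^2$. Then $\varphi_v\le2(\kappa/\gamma)^2\psi$ and $\mu(\psi)\le3+2\mathcal L(v)$. Fix $\beta\in(0,1/2]$. By Proposition B.2 and Markov's inequality, a large enough constant in $n$ ensures that each such $v$ satisfies
$$
|\hat I(\varphi_v)/Z-\mathcal L(v)|\le\beta(1+\mathcal L(v)) \tag{8}
$$
with probability at least $3/4$.

For each realization of $\hat I$, condition (8) consists of two quadratic inequalities in $v\in\mathbb R^k$. Any $s\ge k$ quadratics in $k$ variables have at most $(Cs/k)^k$ sign patterns [16]. The events (8), indexed by $v$, therefore have VC dimension $O(k)$. For a class of VC dimension $D$, the expected uniform deviation of frequencies in $s$ trials is $O(\sqrt{D/s})$ [17, Section 8.3]. So with $O(k)$ independent copies of $\hat I$, with probability at least $2/3$, every $v$ in the ball satisfies (8) in more than half of the copies.

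Let $\hat w$ minimize the median of the values $\hat I(\varphi_v)$ over $\|v\|\le\kappa$. This does not require knowing $Z$. On the event above,
$$
(1-\beta)\mathcal L(\hat w)-\beta\le(1+\beta)\mathcal L(w_F)+\beta .
$$
By (7), $\|\hat w-w_F\|^2\le8\kappa^2\beta$, which is at most $\epsilon^2$ for small $\beta$. $\square$

### B.5 Lower bounds in Theorems 4.1 and 4.2

The construction cancels the Laplace decay along all $m$-sparse directions. It then hides a small peak in the resulting flat region.

**The encoders.** Let $d$ be large and set
$$
\eta=\min\{1,(L-\sqrt m)/4\},\qquad H=\eta\sqrt d,\qquad r=(2m+1)\eta^{-1}\log d .
$$
Choose $F'\subseteq F$ of size $k'=\min(k,\lfloor d/2\rfloor)$, and relabel so that $1\in F'$. For the sampling task take $F'=\{1\}$. Define $\tau_i(z)=(z_i-\log d)_+$ for $i\notin F'$, and $\tau_i=0$ for $i\in F'$.

Let $u$ have exactly $m$ nonzero entries, all outside $F'$ and all in $[3r,H/(4m)]$. Put
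$$
\delta_u(z)=\|\tau(z)-u\|,\qquad\chi_u=\min\{1,(2-\delta_u)_+\}.
$$
Fix a nonzero even 1-Lipschitz function $g$, supported on $\{1\le|t|\le2\}$, with $\int gp=0$. For $s\in\{-1,0,1\}$, define
$$
U_0=\min\{\|\tau\|_{(m)},H/2\},\qquad U=U_0+\eta(r-\delta_u)_++s\eta\,g(z_1)\chi_u,
$$
$$
V_{u,s}=-\big(\min\{\eta\|z\|,H\}-U\big)_+ .
$$
This function is nonpositive, vanishes at zero, and has Lipschitz constant at most $\sqrt m+4\eta\le L$. So it belongs to $\mathcal V_L$. Define $V_0$ in the same way with $U_0$ in place of $U$. Then
$$
V_{u,s}=V_0\ \text{ on }\{\delta_u>r\},\qquad V_{u,1}=V_{u,-1}\ \text{ on }\{\delta_u>2\}. \tag{9}
$$

Let $\mu$ be the weighted distribution for $V_{u,s}$, and let $\mu^\circ\propto e^U\mathcal P$. Since $-1\le U\le H$, we have $e^{U-H}\le e^{V_{u,s}}\le1$, and the first inequality is an equality when $\|z\|\ge\sqrt d$. Since $\mathbb E_{\mathcal P}z_i^2=2$, a Chernoff bound gives $\mathcal P(\|z\|<\sqrt d)\le e^{-cd}$. As $\mathcal P(e^{U-H})\ge e^{-H-1}$, it follows that
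$$
\mu=(1-\alpha)\mu^\circ+\alpha\mu',\qquad\alpha\le e^{-cd},\qquad\mu'(\|z\|\le\sqrt d)=1. \tag{10}
$$

**The peak has constant mass.** We claim that
$$
\mu^\circ(\delta_u\le1)\ge c. \tag{11}
$$
The term containing $s$ changes $e^U$ by a factor in $[e^{-1},e]$, so we may take $s=0$. Let $S$ be the support of $u$. On $\{\delta_u<r\}$, the $m$ largest entries of $\tau$ are those in $S$, and their sum is at most $H/2$. For $i\in S$ we have $e^{\tau_i}p(z_i)=1/(2d)$. On this set, $e^U\mathcal P$ therefore equals
$$
M\,e^{-\eta\delta_u}\,dz_S\,\mathcal P(dz_{S^c}),\qquad M=(2d)^{-m}e^{\eta r}=2^{-m}d^{m+1}.
$$
Its total mass there is at most $M\int_{\mathbb R^m}e^{-\eta\|y\|}dy=CM$. Since $\mathcal P(\tau_{S^c}=0)\ge1/2$, the mass of $\{\delta_u\le1\}$ is at least $cM$. The mass of $\{\delta_u\ge r\}$ is at most
$$
\mathcal P(e^{U_0})\le\sum_{|T|=m}\prod_{i\in T}\mathbb E_{\mathcal P}e^{\min(\tau_i,H/2)}\le d^m\Big(1+\frac{H/2+1}{2d}\Big)^m=o(M).
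$$
This proves (11).

**Both tasks reveal $s$.** Let $s=\pm1$. Under $\mu^\circ$, the law of $z_1$ given the other coordinates is proportional to $e^{s\eta\chi_ug}p$. The mean of $g$ under the law proportional to $e^{tg}p$ is strictly increasing in $t$ and is zero at $t=0$. By (10) and (11),
$$
s\,\mathbb E_\mu g(z_1)\ge c,\qquad\mathbb E_\mu z_1^2\le C.
$$
For small $\epsilon$, a constant number of independent runs of a sampler thus determines $s$ with probability at least $2/3$.

For explanation, take the fixed model $f=(1+g(z_1)/z_1)/2$, with the ratio read as zero at $z_1=0$. The measure $\mu$ is invariant under $z_1\mapsto-z_1$, so the first normal equation gives
$$
(w_F)_1=\frac{\mathbb E_\mu g(z_1)}{2\,\mathbb E_\mu z_1^2}.
$$
This coefficient has sign $s$ and magnitude at least $c$.

**Finding $s$ is expensive.** For $a\in\{5,3r\}$, let $\mathcal U_a$ consist of the admissible $u$ whose entries are multiples of $a$. Its elements are at least $a$ apart, and
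$$
|\mathcal U_a|\ge c\,d^m(\sqrt d/a)^m .
$$
Take $s$ uniform on $\{\pm1\}$ and consider an algorithm that makes $n$ queries.

- *Adaptive algorithms.* Take $u$ uniform on $\mathcal U_{3r}$, so that the regions $\{\delta_u\le r\}$ are disjoint. Fix the algorithm's randomness and run it on $V_0$. Its queries meet at most $n$ regions. For every other $u$, (9) shows that the run is unchanged on $V_{u,\pm1}$. The success probability is at most $1/2+n/(2|\mathcal U_{3r}|)$. Hence $n\ge c(d^{3/2}/\log d)^m$.

- *Non-adaptive algorithms.* Take $u$ uniform on $\mathcal U_5$, so that the regions $\{\delta_u\le2\}$ are disjoint. By (9), the answers depend on $s$ only if a query meets the region of $u$. Hence $n\ge|\mathcal U_5|/3\ge cd^{3m/2}$.

- *Passive algorithms.* Fix $u$ with nonzero entries $H/(4m)$. Then $\mathcal P(\delta_u\le2)\le e^{2-H/(4m)}$, so (9) forces $n\ge e^{c\sqrt d}$.

This proves the lower bounds of Theorem 4.1 and of parts 2 and 3 of Theorem 4.2.

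**The factor $k$ for non-adaptive explanation.** Take $s=0$ and $u$ uniform on $\mathcal U_5$. A maximal packing and Hoeffding's inequality give a set $\mathcal T\subseteq\{\pm1\}^{F'}$ with pairwise Hamming distances at least $k'/4$ and $|\mathcal T|\ge\max\{2,e^{k'/8}\}$. For $\theta$ uniform on $\mathcal T$, use the model
$$
f_{u,\theta}(z)=\chi_u(z)\,\mathbf 1\{\langle\theta,z_{F'}\rangle>0\}.
$$
The measure $\mu$ is invariant under sign changes and permutations of the coordinates in $F'$. For $i\in F'$, the normal equations therefore give
$$
(w_F)_i=\theta_i\,\frac{\mathbb E_\mu\big[\chi_u\,(\sum_{j\in F'}z_j)_+\big]}{k'\,\mathbb E_\mu z_1^2}.
$$
Under $\mu^\circ$, the coordinates in $F'$ are independent Laplace variables and are independent of $\chi_u$. The positive part of their sum has mean at least $c\sqrt{k'}$. By (10) and (11), the fraction above is at least $c/\sqrt{k'}$. So for each $u$, different $\theta$ give explanations at distance at least $c$, which exceeds $2\epsilon$ for small $\epsilon$.

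Fix the algorithm's randomness, and let $n_u$ count its queries in $\{\delta_u\le2\}$. Then $\sum_un_u\le n$. Given $u$, the answers depend on $\theta$ only through $n_u$ bits. The conditional success probability is thus at most $2^{n_u}/|\mathcal T|$.

Suppose $n\le k'|\mathcal U_5|/160$. By Markov's inequality, at least nine tenths of the $u$ have $n_u\le k'/16$. For such $u$, either $n_u=0$ or $n_u+1\le k'/8$. In both cases $2^{n_u}\le|\mathcal T|/2$. The overall success probability is then at most $1/10+1/2<2/3$. Since $k'\ge k/3$, the task requires $n\ge ckd^{3m/2}$. $\square$
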